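# Optimal Noise Schedules up to the Generation Time for Score-based Generative Models via a Sharp Flatness Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion sampler replaces each step of the backward process by a Gaussian step. We determine when this can be continued to zero noise with vanishing total variation error for the whole chain. The answer covers every data distribution, every noise schedule $t_j$ that decreases at least geometrically, and every choice of means and covariances. *For general data*, the smallest limiting error equals the mass of the points where one of two conditions fails. The data must have a density on a $C^1$ manifold, and the bending of that manifold over distance $\sqrt{t_j}$, in units of $\sqrt{t_{j+1}}$, must be square summable. *For smooth curved manifolds*, the criterion becomes $\sum_j t_j^2/t_{j+1}<\infty$. The least number of Gaussian steps that reach noise level $\delta$ at a fixed small error is then $\log_2\log(1/\delta)+O(1)$, and a sampler built from the score and its Jacobian attains it.

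## 1 Introduction

Diffusion models [19, 12, 20] add Gaussian noise to data and generate samples by undoing it along a decreasing sequence of noise levels, called the schedule. The exact backward steps are not Gaussian, but the sampler treats them as if they were. This is accurate for short steps and can fail for long ones [23].

The difficulty is greatest near zero noise, where the score of data on a manifold is singular [10, 16]. Mooney, Wang, Xin and Yu [14] analyzed this singularity for compact smooth manifolds with boundary. They proved that the Hessian of the log-density is $O(1/t)$ at almost every point and can be of order $1/t^2$ on an exceptional set. Their convergence bound uses the worse rate, and needs on the order of $\delta^{-4}$ steps to reach an early stopping time $\delta$. They left open how to choose the schedule and the stopping time.

**Our aim** is to answer these questions near the generation time: which schedules can be run to zero noise, for which data, and which is fastest. We measure the error on the joint law of the chain. This is what the variational training objective and the KL chain rule in [7, 14] control.

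**Related work.** For general data, Chen, Lee and Lu [7] and Benton et al. [6] need a number of steps proportional to $\log^2(1/\delta)$. Later work gives bounds in terms of intrinsic dimension [17, 1], high-accuracy samplers [8] and data-dependent schedules [22]. For manifold data, the step counts we know of are at best polylogarithmic in $1/\delta$. Recovery of the support at zero noise is studied in [16, 2]. Learned and moment-matched covariances appear in [15, 5].

Our flatness numbers are a two-scale form of Jones' $\beta$-numbers [13], which are related to rectifiability in [21]. The proofs rely on two published theorems, stated in Appendix A: the extension of Kakutani's dichotomy by Kabanov, Liptser and Shiryaev [18], and the rectifiability criterion of Azzam, Tolsa and Toro [4]. We also use the Fourier proof of Dorronsoro's estimate [11] and the blow-up method of De Giorgi and Allard [9, 3].

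**Main contributions:**

- An exact formula for the smallest limiting error of Gaussian samplers, with no assumption on the data (Theorem 4.1).
- Necessity of the manifold hypothesis: off the manifold part of the data, every Gaussian sampler fails on every schedule that is geometric or faster (Theorem 3.2).
- The sharp condition $\sum t_j^2/t_{j+1}<\infty$ for the curved manifolds of [14], with an explicit sampler that tolerates bounded $L^2$ estimation errors (Theorem 4.3).
- The optimal step count $\log_2\log(1/\delta)+O(1)$, with a lower bound over all schedules and all Gaussian samplers (Theorem 4.4).

Section 2 reduces convergence to the finiteness of one random series. Section 3 decides when that series is finite, and Section 4 derives the convergence theorems. Longer proofs are in Appendix B.

## 2 Preliminaries

### 2.1 Background and Setting

Let $p_0$ be any Borel probability measure on $\mathbb R^n$. Let $X_t=X_0+B_t$, where $X_0\sim p_0$ and $B$ is an independent Brownian motion, and let $p_t$ be the density of $X_t$. The Ornstein–Uhlenbeck process of [14] is $e^{-s/2}X_{e^s-1}$. This change of variables preserves Gaussian steps and total variation (TV).

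Except in Theorem 4.4, a *schedule* is a positive sequence with
$$\lambda_j:=t_{j+1}/t_j\le\lambda<1 .$$
Put $r_j=\sqrt{t_j}$ and $Y_j=X_{t_j}$. Then $(Y_j)$ is a Markov chain that converges to $X_0$. Its kernel $q_j(\cdot|y)$ is the law of
$$\lambda_jy+(1-\lambda_j)X+\sqrt{(1-\lambda_j)t_{j+1}}\,Z,\qquad X\sim\pi_{t_j,y}\propto e^{-|y-z|^2/2t_j}p_0(dz),\tag{1}$$
where $Z$ is an independent standard normal vector. By Bayes' formula,
$$q_j(v|y)\propto p_{t_{j+1}}(v)\,e^{-|y-v|^2/2\tau_j},\qquad \tau_j=t_j-t_{j+1}.\tag{2}$$

A *Gaussian sampler* $G$ has kernels $G_j(\cdot|y)=\mathcal N(m_j(y),\Sigma_j(y))$, with arbitrary Borel functions $m_j$ and $\Sigma_j\succ0$. By Tweedie's formulas, the sampler that matches the first two moments of (1) is
$$G_j(\cdot|y)=\mathcal N\big(y+\tau_j\nabla\log p_{t_j}(y),\ \tau_jI+\tau_j^2D^2\log p_{t_j}(y)\big).\tag{3}$$

Let $\mathrm{Err}_J(G)$ be the TV distance between the law of $(Y_j)_{j\ge J}$ and the law of the sampler started from $p_{t_J}$. It bounds the error at every later noise level. It also bounds the TV distance between $p_0$ itself and the limit of the sampler, defined arbitrarily where the sampler diverges. We say that $G$ *converges* if $\mathrm{Err}_J(G)\to0$.

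Call a Borel set $E$ a *piece* if it lies in an embedded $C^1$ submanifold $\Gamma$ of some dimension $0\le k\le n$ and $p_0|_E\ll\mathcal H^k$. The *manifold part* $R$ is a countable disjoint union of pieces with the largest possible mass. We fix a manifold for each of its pieces. The *manifold hypothesis* means $p_0(R)=1$. It allows mixed dimensions and arbitrary densities.

### 2.2 Foundational Ideas based on the Hellinger Distance

Write $H(q,q')^2=\int(\sqrt q-\sqrt{q'})^2$. The *Gaussian defect* of a step is
$$\eta_j(y)=\inf\{H(q_j(\cdot|y),G):\ G\text{ a nondegenerate Gaussian}\}.$$

**Proposition 2.1.** *Every Gaussian sampler satisfies, for every $J$,*
$$\mathrm{Err}_J(G)\ \ge\ \lim_{I\to\infty}\mathrm{Err}_I(G)=\mathbb P\Big(\sum_jH\big(q_j(\cdot|Y_j),G_j(\cdot|Y_j)\big)^2=\infty\Big).$$
*The minimum of this limit over $G$ is attained, and equals $\mathbb P(\sum_j\eta_j(Y_j)^2=\infty)$.*

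**Proof.** In the notation of Theorem A.1, $\mathrm{Err}_J(G)=\mathbb E(1-\Lambda_J/\Lambda_\infty)_+$. The integrand is $1$ where $\Lambda_\infty=\infty$ and tends to $0$ elsewhere. For the last claim, choose $G_j^*(\cdot|y)$ measurably from a countable dense family of Gaussians, within distance $\eta_j(y)+2^{-j}$ of $q_j(\cdot|y)$. ∎

**General notations.** Unless stated otherwise, constants depend only on $n$ and $\lambda$. We write $\mathbb B_r=B(0,r)$, $P_t$ for convolution with $\mathcal N(0,tI)$, and $\operatorname{avg}_U$ for an average over $U$. Planes are affine. A point of $\mathbb R^k\times\mathbb R^{n-k}$ is written $z=(z',z^\perp)$.

## 3 Sharp Flatness Criterion for Gaussian Steps

### 3.1 Data on Manifolds

For $x\in R$, in a piece carried by the $k$-dimensional manifold $\Gamma$, define
$$\beta_j(x)^2=\inf_{k\text{-planes }L}\ \frac1{r_j^k}\int_{\Gamma\cap B(x,r_j)}\min\Big\{1,\frac{\operatorname{dist}(z,L)^2}{t_{j+1}}\Big\}\,d\mathcal H^k(z).$$
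The window has the size of the current noise, and bending is measured in units of the next noise. The density of the data does not appear.

**Theorem 3.1.** *Almost surely on $\{X_0\in R\}$,*
$$\sum_j\eta_j(Y_j)^2<\infty\iff\sum_j\beta_j(X_0)^2<\infty .$$
*If $\inf_j\lambda_j>0$, both series are finite almost surely on this event.*

See Section B.1 for the proof.

### 3.2 Arbitrary Data Distributions

**Theorem 3.2.** *Almost surely on $\{X_0\notin R\}$, $\sum_j\eta_j(Y_j)^2=\infty$.*

The proof, in Section B.2, must produce the manifolds without any prior bound on the mass of balls. It first shows that nearly Gaussian steps force the rescaled Hessian of $\log p_t$ to follow a Riccati recursion. The eigenvalues of $I+tD^2\log p_t$ then tend to $0$ or $1$, which gives an integer dimension. A blow-up argument next turns square-summable defects into square-summable distances from flat measures.

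## 4 Convergence up to the Generation Time

Proposition 2.1 and Theorems 3.1 and 3.2 give the main result.

**Theorem 4.1.** *For every probability measure $p_0$ on $\mathbb R^n$ and every schedule,*
$$\min_G\ \lim_{J\to\infty}\mathrm{Err}_J(G)=1-p_0\Big\{x\in R:\ \sum_j\beta_j(x)^2<\infty\Big\}.$$
*The right side is also a lower bound for $\mathrm{Err}_J(G)$, for every $G$ and $J$.*

**Case I: general $p_0$.**

**Corollary 4.2.**

1. *On a geometric schedule, a convergent Gaussian sampler exists if and only if $p_0$ satisfies the manifold hypothesis.*
2. *If the hypothesis holds with $C^{1,\alpha}$ manifolds, $0<\alpha\le1$, then one exists whenever $\sum_jt_j^{1+\alpha}/t_{j+1}<\infty$.*
3. *If it holds with planes, then one exists on every schedule.*

**Proof.** Part 1 uses the last statement of Theorem 3.1. For parts 2 and 3, take $L$ to be the tangent plane in the definition of $\beta_j$. ∎

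For example, the Cantor measure has $p_0(R)=0$, so $\mathrm{Err}_J(G)=1$ for every $G$ and $J$.

**Case II: $p_0$ on a smooth manifold.** As in [14, Section 3.3], let $D_0\subset\mathbb R^n$ be a compact submanifold, possibly with boundary. We assume that it is $C^2$, that its dimension satisfies $0<k<n$, and that $p_0$ is comparable to $\mathcal H^k|_{D_0}$. Let $\mathrm{II}$ be its second fundamental form and put $c_*=p_0\{\mathrm{II}\ne0\}$.

**Theorem 4.3.**

1. *If $\sum_jt_j^2/t_{j+1}=\infty$, then $\mathrm{Err}_J(G)\ge c_*$ for every $G$ and $J$.*
2. *If $\sum_jt_j^2/t_{j+1}<\infty$, then the sampler (3) converges. It still converges if the score and the Hessian are replaced by estimates whose $L^2(p_{t_j})$ errors are bounded in $j$.*

In the last statement the Hessian estimate is symmetric, and a covariance that is not positive definite is replaced by $I$. See Section B.3 for the proof.

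We now allow arbitrary finite schedules $1=t_0>\dots>t_N>0$, which may depend on $\delta$. Let $N_\epsilon(\delta)$ be the least $N$ for which some schedule with $t_N\le\delta$ and some Gaussian sampler started from $p_1$ reproduce the law of $(Y_0,\dots,Y_N)$ within $\epsilon$ in TV.

**Theorem 4.4.** *If $0<\epsilon<c_*/2$, then as $\delta\to0$,*
$$N_\epsilon(\delta)=\log_2\log(1/\delta)+O(1),$$
*where the bounded term depends on $p_0$ and $\epsilon$. The sampler (3) attains this count with finitely many initial steps followed by a tail of the schedule $t_j=2^{-j}e^{-2^j}$.*

See Section B.4 for the proof. The optimal schedule roughly squares the noise level at each step. It does not depend on $\delta$, so the stopping time need not be chosen in advance.

## 5 Conclusion

The schedules that Gaussian samplers can follow to zero noise are determined by the geometry of the data. Geometric schedules require exactly the manifold hypothesis, and faster ones require the flatness condition of Theorem 4.1. On a curved smooth manifold, the cost of postponing early stopping is doubly logarithmic.

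**Limitation.** The lower bounds concern the joint law of the chain. They do not exclude algorithms that reach the right final marginal along other paths. The results are asymptotic in the noise level for fixed data, and we do not quantify how the $O(1)$ term depends on the dimension, the density or $\epsilon$. For general data the optimal sampler is a best Gaussian fit; we prove that (3) suffices only in Case II.

## Appendix A. Tools

**Theorem A.1** (Kabanov–Liptser–Shiryaev [18, Ch. VII, §6]). *Let $P,Q$ be laws of sequences in $\mathbb R^n$ with equivalent initial laws. Suppose the conditional laws of term $j+1$ given the past have positive densities $q_j,g_j$. Let $\Lambda_J$ be $dP/dQ$ on the terms up to $J$. Then, $P$-almost surely, $\Lambda_\infty=\lim\Lambda_J$ exists in $(0,\infty]$, and it is finite exactly when $\sum_jH(q_j,g_j)^2<\infty$. The restriction of $P$ to this event is its absolutely continuous part with respect to $Q$.*

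**Theorem A.2** (Azzam–Tolsa–Toro [4, Theorem I]). *Let $\mu$ be a Radon measure on $\mathbb R^n$ and $0<k\le n$. Set*
$$\alpha(x,r)=\frac1{r\mu(B(x,r))}\inf_{c\ge0,\ L}\ \sup_\phi\Big|\int\phi\,d(\mu-c\mathcal H^k|_L)\Big|,$$
*where $L$ is a $k$-plane and $\phi$ is $1$-Lipschitz and supported in $B(x,r)$. Suppose that on a Borel set $E$,*
$$\int_0^1\alpha(x,r)^2\frac{dr}r<\infty,\qquad\limsup_{r\to0}\frac{\mu(B(x,2r))}{\mu(B(x,r))}<\infty .$$
*Then $\mu|_E\ll\mathcal H^k$, and $\mu|_E$ is carried by countably many Lipschitz images of $\mathbb R^k$.*

Such images are covered, up to an $\mathcal H^k$-null set, by countably many $C^1$ submanifolds.

**Lemma A.3.**

(a) *$|\int\phi\,d(q-q')|^2\le2H(q,q')^2\int|\phi|^2d(q+q')$.*

(b) *Let $q$ range over a tight family with uniformly bounded densities. The Gaussians within a small enough Hellinger distance of the family have bounded means, and covariances bounded above and below.*

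(c) *For Borel $\phi_j\ge0$, the event $\{\sum_j\phi_j(B_{t_j})<\infty\}$ has probability $0$ or $1$. If constants $c_j\ge0$ satisfy $\sum_jc_j\mathbf 1\{|B_{t_j}|\le r_j\}<\infty$ almost surely, then $\sum_jc_j<\infty$.*

**Proof.** Part (a) is Cauchy–Schwarz. In (b), such a Gaussian gives mass at least $1/2$ to a fixed ball, which bounds its mean and covariance. It cannot give mass $1/3$ to a set of very small volume, which bounds its covariance below.

The first claim in (c) is Blumenthal's law. For the second, let $p=\mathbb P(|Z|\le1)$. The $J$th partial sum is at most $\sum_{j\le J}c_j$ and has mean $p\sum_{j\le J}c_j$. It is therefore at least $\frac p2\sum_{j\le J}c_j$ with probability at least $p/2$. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 3.1

**Step 1: removing the density.** Fix a piece $E\subset\Gamma$. After splitting $E$ into countably many parts and moving coordinates, we may assume that near $E$ the manifold is the graph of some $\Phi\in C_c^1(\mathbb R^k;\mathbb R^{n-k})$ with $\operatorname{Lip}\Phi\le1/4$. Let $\sigma$ be the image of Lebesgue measure under $\xi\mapsto(\xi,\Phi(\xi))$. Let $q_j^\sigma$ be the kernel (1) with $\sigma$ in place of $p_0$.

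The law of $(Y_j)$ given $X_0\in E$ is absolutely continuous with respect to the law of $(Y_j)$. Since $p_0|_E\ll\sigma$, it is also absolutely continuous with respect to the chain with kernels $q_j^\sigma$ and any positive initial density. Two applications of Theorem A.1 give
$$\sum_jH\big(q_j(\cdot|Y_j),q_j^\sigma(\cdot|Y_j)\big)^2<\infty\quad\text{a.s. on }\{X_0\in E\}.$$
So we may replace $q_j$ by $q_j^\sigma$. If $k=0$ or $k=n$, then $q_j^\sigma$ is Gaussian and $\beta_j=0$, and we are done. Assume $0<k<n$.

Condition on $X_0=x=(\xi_0,\Phi(\xi_0))$. Abbreviate $t_j,t_{j+1},r_j,r_{j+1}$ to $t,t',r,r'$. With infima over affine maps $\ell$, set
$$b_j(\xi,K)^2=\inf_\ell\int_{|u|<K}\min\Big\{1,\frac{|(\Phi-\ell)(\xi+ru)|^2}{t'}\Big\}du .$$
Define $\bar b_j(\xi)^2$ in the same way, but integrating over $\mathbb R^k$ with weight $e^{-|u|}$. For large $j$,
$$c\,b_j(\xi_0,\tfrac12)\le\beta_j(x)\le C\,b_j(\xi_0,1).\tag{4}$$
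The upper bound is immediate. For the lower bound we may assume that $\beta_j(x)$ is small. Since $t'\le t$, a nearly optimal plane is then nearly tangent to $\Gamma$ at $x$, so it is a graph of slope at most $1$.

**Step 2: a summable error.** Let $\ell_0(\xi)=\Phi(\xi_0)+\nabla P_t\Phi(\xi_0)(\xi-\xi_0)$ and $\Psi=\Phi-\ell_0$. Define
$$\omega_j(\xi_0)^2=\iint\Big(\frac{|\Psi(\xi_0+ru)|^2}{t}+\frac{|\Psi(\xi_0+ru+r'u')-\Psi(\xi_0+ru)|^2}{t'}\Big)e^{-|u|-|u'|}\,du\,du' .$$
As functions of $\xi_0$, the two expressions being squared are obtained from $\Phi$ by the Fourier multipliers
$$\frac{e^{iru\cdot\zeta}-1}{r}-iu\cdot\zeta\,e^{-t|\zeta|^2/2},\qquad e^{iru\cdot\zeta}\,\frac{e^{ir'u'\cdot\zeta}-1}{r'}-iu'\cdot\zeta\,e^{-t|\zeta|^2/2}.$$
Both are bounded by $C(1+|u|+|u'|)^2|\zeta|\min\{r|\zeta|,1,(r'|\zeta|)^{-1}\}$. The squares of these minima have a bounded sum over $j$. By Plancherel, $\int\sum_j\omega_j^2\,d\xi_0\le C\|\nabla\Phi\|_2^2$, so
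$$\sum_j\omega_j(\xi_0)^2<\infty\quad\text{for a.e. }\xi_0.\tag{5}$$
Since $b_j(\xi_0,1)^2\le C\omega_j^2/\lambda_j$, this shows that $\sum\beta_j^2<\infty$ a.e. when $\inf\lambda_j>0$.

**Step 3: making the tangential variable Gaussian.** Let $\tilde q_j(\cdot|y)$ be the law (1) with $X=(\xi,\Phi(\xi))$, where $\xi$ has the Gaussian law proportional to $\exp(-|y-(\xi,\ell_0(\xi))|^2/2t)$. We claim that
$$\mathbb E\,H\big(q_j^\sigma(\cdot|Y_j),\tilde q_j(\cdot|Y_j)\big)^2\le C\omega_j^2.\tag{6}$$

Let $\gamma$ be the $\mathcal N(0,tI)$ density. Put $z_s=(\xi,\ell_0(\xi)+s\Psi(\xi))$ and $f_s(\xi)=\gamma(y-z_s)$. The two laws of $\xi$ are the normalizations of $f_1$ and $f_0$. By data processing,
$$\|f_0\|_1H(q_j^\sigma,\tilde q_j)^2\le4\int(\sqrt{f_1}-\sqrt{f_0})^2d\xi\le\int\!\!\int_0^1\frac{|\Psi|^2|y-z_s|^2}{t^2}f_s\,ds\,d\xi .$$
Let $\Pi$ be the orthogonal projection onto the direction of the graph of $\ell_0$, which passes through $x$. The density of $Y_j$ satisfies
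$$\gamma(y-x)\le C\|f_0\|_1\,r^{-k}e^{-|\Pi(y-x)|^2/2t}.$$
Integration in $y$ bounds the left side of (6) by
$$Cr^{-k}\int\!\!\int_0^1 t^{-1}|\Psi|^2e^{-c|\Pi(z_s-x)|^2/t}\,ds\,d\xi .$$
Finally $|\Pi(z_s-x)|\ge|\xi-\xi_0|-|\Psi(\xi)|\ge|\xi-\xi_0|/2$. This proves (6).

By (5) and (6), it suffices to study the Gaussian defect $\tilde\eta_j$ of $\tilde q_j$.

**Step 4: two bounds for the defect.** Replacing $X=(\xi,\Phi(\xi))$ by $(\xi,\ell(\xi))$ makes $\tilde q_j$ Gaussian. By joint convexity of $H^2$, the squared distance between the two kernels is at most $C\,\mathbb E\min\{1,|(\Phi-\ell)(\xi)|^2/t'\}$. After averaging over $Y_j$, the variable $\xi$ is Gaussian with mean $\xi_0$ and covariance comparable to $tI$. Hence
$$\mathbb E\,\tilde\eta_j(Y_j)^2\le C\,\bar b_j(\xi_0)^2.\tag{7}$$

In the other direction, we show that
$$\tilde\eta_j(y)^2\ge c\,b_j(\xi_0,1)^2-C\omega_j^2\qquad\text{for }|y-x|\le r.\tag{8}$$
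Let $v\sim\tilde q_j(\cdot|y)$. The pair $(\xi,v')$ is Gaussian, and $\bar\xi=\mathbb E[\xi|v']$ is an invertible affine function of $v'$. Its mean is within $Cr$ of $\xi_0$ and its covariance is comparable to $tI$. The residual $\xi-\bar\xi$ is independent of $v'$, with covariance comparable to $t'I$.

Given $v'$, the vector $v^\perp$ therefore has variance at most $Ct'$ and mean
$$m(v')=\lambda_jy^\perp+(1-\lambda_j)\big(\Phi(\bar\xi)+\mathbb E[\Psi(\xi)-\Psi(\bar\xi)\,|\,v']\big).$$
The conditional expectation here has mean square at most $Ct'\omega_j^2$.

A Gaussian $G$ is invariant under the reflection $T(v',v^\perp)=(v',2m_G(v')-v^\perp)$, where $m_G$ is its affine conditional mean. Thus $H(\tilde q_j,T_\#\tilde q_j)\le2H(\tilde q_j,G)$. The laws $\tilde q_j$ and $T_\#\tilde q_j$ have the same $v'$-marginal. Apply Lemma A.3(a) to their conditional laws, with $\phi=v^\perp-m_G(v')$. This gives
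$$H(\tilde q_j,G)^2\ge c\,\mathbb E\min\{1,|m(v')-m_G(v')|^2/t'\}.$$
Since $m_G(v')$ is affine in $\bar\xi$, (8) follows.

By (4), (5), (8) and Lemma A.3(c), $\sum\beta_j(x)^2=\infty$ implies $\sum\tilde\eta_j(Y_j)^2=\infty$ almost surely. By (4) and (7), the converse follows from the next step.

**Step 5: widening the window.** We show that, for a.e. $\xi_0$, $\sum b_j(\xi_0,\frac12)^2<\infty$ implies $\sum\bar b_j(\xi_0)^2<\infty$.

Take a lattice $\{\xi_i\}$ through $\xi_0$ with spacing $r/(100\sqrt k)$. Choose nearly optimal affine maps on the balls $B(\xi_i,r/8)$. An affine map has at least half of its maximal size on a fixed fraction of any ball. So the difference $\ell$ of the maps at neighbors $\xi_i,\xi_{i'}$ satisfies, up to arbitrarily small slack,
$$\min\Big\{1,\sup_{B(\xi_i,Kr)}|\ell|/r'\Big\}\le CK\big(b_j(\xi_i,\tfrac18)+b_j(\xi_{i'},\tfrac18)\big),\qquad K\ge1 .$$
Sum these bounds along coordinatewise monotone lattice paths from $\xi_0$. The loss is polynomial in the length of the path, and the exponential weight absorbs it:
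$$\bar b_j(\xi_0)^2\le C\sum_ie^{-|\xi_i-\xi_0|/2r}b_j(\xi_i,\tfrac18)^2\le C\int b_j(\xi_0+ru,\tfrac14)^2e^{-|u|/2}du.\tag{9}$$

Let $F$ be a bounded measurable set on which $\sum_jb_j(\cdot,\frac12)^2$ is bounded. Put
$$\vartheta_j(\xi)=\operatorname{avg}_{B(\xi,r/4)}\mathbf 1_F,\qquad\phi_j(\xi)=\operatorname{avg}_{B(\xi,r/4)}\mathbf 1_F\,b_j(\cdot,\tfrac12)^2 .$$
At a density point $\xi_0$ of $F$ we have $\vartheta_j(\xi_0)\ge3/4$ for large $j$. Treating the cases $\vartheta_j(\xi)\ge1/2$ and $\vartheta_j(\xi)<1/2$ separately gives
$$b_j(\xi,\tfrac14)^2\le2\phi_j(\xi)+C|\vartheta_j(\xi)-\vartheta_j(\xi_0)|^2\quad\text{for all }\xi .$$
By Fubini, $\sum_j\int\phi_j<\infty$. By Plancherel,
$$\sum_j\int|\vartheta_j(\xi_0+r_ju)-\vartheta_j(\xi_0)|^2d\xi_0\le C(1+|u|)^2|F|,$$
because the multiplier is at most $C(1+|u|)\min\{r_j|\zeta|,(r_j|\zeta|)^{-1}\}$. So the right side of (9) is summable for a.e. $\xi_0\in F$. Countably many such sets $F$ exhaust the points in question. ∎

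### B.2 Proof of Theorem 3.2

Write $\mu=p_0$ and $w(z)=(1+|z|)^{-n-3}$. Let $\mu_{x,r}$ be the image of $\mu$ under $z\mapsto(z-x)/r$, normalized by $\int w\,d\mu_{x,r}=1$. The distance
$$d(\nu,\nu')=\sup\Big\{\Big|\int\phi\,d(\nu-\nu')\Big|:\ |\phi|\le w,\ |\nabla\phi|\le w\Big\}$$
metrizes weak convergence of the finite measures $w\nu$. Let $\mathcal F_k$ be the compact family of normalized measures $c\mathcal H^k|_L$, where $L$ is a $k$-plane through $0$. Call $x$ *$k$-flat* if $d(\mu_{x,r},\mathcal F_k)\to0$ as $r\to0$. Finally, set
$$e(x,r)=\inf\big\{\|\log p_{r^2}(x+r\,\cdot)-\phi\|_{L^2(\mathbb B_1)}:\ \phi\text{ a polynomial of degree}\le2\big\}.$$

Let $E_*$ be the set of $x$ for which $\sum_j\eta_j(x+B_{t_j})^2<\infty$ almost surely. By Lemma A.3(c), we must show that $\mu(E_*\setminus R)=0$.

**Refining the schedule.** Insert extra times so that all ratios lie in $[\lambda^2,\lambda]$. The exact chain fills in these times by Brownian bridges. Fill in the sampler $G^*$ of Proposition 2.1 in the same way. Each of its steps is then Gaussian given the past, and the likelihood ratios at the original times are unchanged.

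From now on $t_i,r_i,\lambda_i,Y_i,q_i$ refer to the refined schedule, and $G_i$ denotes these conditional Gaussian laws. Apply Theorem A.1 to the original chains and then to the refined chains. For $\mu$-a.e. $x\in E_*$, almost surely given $X_0=x$,
$$\sum_iH(q_i,G_i)^2<\infty,\qquad (q_i/G_i)(Y_{i+1})\to1.\tag{10}$$
The theorem follows from the next two statements.

**Lemma B.1.** *$\mu$-almost every $x\in E_*$ is $k$-flat for some $k\in\{0,\dots,n\}$ and satisfies $\sum_ie(x,r_i)^2<\infty$.*

**Proposition B.2.** *$\mu$-almost every $k$-flat point with $\sum_ie(x,r_i)^2<\infty$ belongs to $R$.*

**Proof of Lemma B.1.** Fix $x$ satisfying (10) and $\liminf_{r\to0}r^{-n}\mu(B(x,r))>0$. The latter holds $\mu$-a.e. for every Radon measure. Constants in this proof may depend on $x$.

Put $\rho_i=\sqrt{\lambda_i}$ and $U_i(y)=\log p_{t_i}(x+r_iy)$. Let $\pi_i$ be the probability measure proportional to $e^{-|z|^2/2}\mu_{x,r_i}$. Up to a constant, $U_i(v)+|v|^2/2$ is its log-Laplace transform. In the coordinates $Y_i=x+r_iy$ and $Y_{i+1}=x+r_{i+1}v$, formulas (1) and (2) read
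$$\rho_iv=\lambda_iy+(1-\lambda_i)X+\sqrt{\lambda_i(1-\lambda_i)}\,Z,\qquad q_i(v|y)\propto e^{U_{i+1}(v)-|y-\rho_iv|^2/(2(1-\lambda_i))},\tag{11}$$
where the law of $X$ is proportional to $e^{y\cdot z}\pi_i(dz)$.

**Step 1: the posteriors are nearly Gaussian.** Given $X_0=x$, the event $|y|\le1$ has a fixed positive probability. Given also the past, $v\sim\mathcal N(\rho_iy,(1-\lambda_i)I)$. By (10) and bounded convergence, we can therefore select $|y_i|\le1$ and Gaussians $G_i=\mathcal N(m_i,\Sigma_i)$ such that
$$H(q_i(\cdot|y_i),G_i)\to0,\qquad\log\big(q_i(\cdot|y_i)/G_i\big)\to0\ \text{ locally in measure}.$$
Each $q_i$ is a convolution with $\mathcal N(0,(1-\lambda_i)I)$, so it gives little mass to thin slabs. Hence $\Sigma_i^{-1}$ is bounded. Define
$$C_{i+1}=\frac{I}{1-\lambda_i}-\Sigma_i^{-1},\qquad a_{i+1}=\Sigma_i^{-1}m_i-\frac{\rho_iy_i}{1-\lambda_i}.$$
The second formula in (11) gives, up to additive constants and locally in measure,
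$$\log\int e^{v\cdot(z-a_i)}\pi_i(dz)-\tfrac12v\cdot C_iv\to0.\tag{12}$$
The first term is convex and $C_i$ is bounded, so the convergence is locally uniform. Evaluation at $v=0$ removes the constants. Thus limit points of $C_i$ are positive semidefinite, and $a_i=\nabla U_i(0)+o(1)$. Moreover, along any subsequence with $C_i\to C$ and $y\to y_\infty$, the law of $X-a_i$ in (11) tends to $\mathcal N(Cy_\infty,C)$.

**Step 2: the recursion.** Put $M_i=\lambda_iI+(1-\lambda_i)C_i$. The first formula in (11) and the Hellinger closeness now give
$$\rho_im_i=(1-\lambda_i)a_i+M_iy_i+o(1),\qquad\lambda_i\Sigma_i=(1-\lambda_i)M_i+o(1).$$
Substitution into the definitions yields
$$C_{i+1}=C_iM_i^{-1}+o(1),\qquad a_{i+1}=\rho_iM_i^{-1}a_i+o(1+|a_i|).\tag{13}$$

Each ordered eigenvalue of $C_i$ satisfies $c_{i+1}=c_i/(\lambda_i+(1-\lambda_i)c_i)+o(1)$. If it does not tend to $0$, this recursion eventually keeps it bounded away from $0$. Then $c_{i+1}^{-1}-1=\lambda_i(c_i^{-1}-1)+o(1)$, so $c_i\to1$. Hence $C_i=\Pi_i+o(1)$ for orthogonal projections $\Pi_i$ of a fixed rank $k$, and $\Pi_{i+1}-\Pi_i\to0$.

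Put $a_i^\parallel=|\Pi_ia_i|$ and $a_i^\perp=|(I-\Pi_i)a_i|$. By (13),
$$a_{i+1}^\parallel=\rho_ia_i^\parallel+o(1+|a_i|),\qquad a_{i+1}^\perp=\rho_i^{-1}a_i^\perp+o(1+|a_i|).$$
Fix $\epsilon>0$. If $a_i^\perp\ge\max\{a_i^\parallel,\epsilon\}$ for some sufficiently large $i$, then this inequality persists and $|a_i|\to\infty$. But Jensen's inequality gives
$$\frac{p_{t_i}(x)}{p_{t_{i+1}}(x)}=\lambda_i^{n/2}\int e^{(1-\lambda_i)|z|^2/2}\pi_{i+1}(dz)\ge\lambda_i^{n/2}e^{(1-\lambda_i)|\nabla U_{i+1}(0)|^2/2}.$$
We would get $p_{t_i}(x)\to0$, contrary to the lower density bound at $x$. So $a_i^\perp\le a_i^\parallel+\epsilon$ eventually. The first recursion then gives $a_i^\parallel\to0$. Since $\epsilon$ is arbitrary, $a_i\to0$.

**Step 3: flatness.** By (12), $\pi_i$ is weakly asymptotic to $\mathcal N(0,\Pi_i)$. The ratios $r_{i+1}/r_i$ are bounded below. So every sequence $r\to0$ has a subsequence along which multiples of $\mu_{x,r}$ converge vaguely to an element of $\mathcal F_k$.

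It follows that $\mu(B(x,2r))/\mu(B(x,r))\to2^k$. Since $\mu$ is finite, $\mu(B(x,Kr))\le CK^{n+1}\mu(B(x,r))$ for all $K\ge1$ and $r\le1$. This makes $w\mu_{x,r}$ tight, and so $x$ is $k$-flat.

**Step 4: summability.** For $|y|\le1$, the densities $q_i(\cdot|y)$ are tight, uniformly bounded, and bounded below on $\mathbb B_1$. If $H(q_i,G)$ is small, Lemma A.3(b) bounds $G$ below on $\mathbb B_1$ as well. Then $|\log q_i-\log G|\le C|\sqrt{q_i}-\sqrt G|$ there. By (11),
$$e(x,r_{i+1})\le C\,H(q_i(\cdot|y),G).$$
This also holds when $H$ is not small, since $e(x,r_{i+1})$ is bounded. Now use (10) and Lemma A.3(c). ∎

**Proof of Proposition B.2.** It suffices to treat a Borel set $E$ of $k$-flat points on which $\sum_ie(\cdot,r_i)^2$ is bounded. By Egorov's theorem and the differentiation theorem, almost all of $E$ is exhausted by compact sets $F\subset E$ with two properties:

- $d(\mu_{x,r},\mathcal F_k)\to0$ uniformly on $F$;
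- $\mu(E\cap B(x,r))\ge\frac12\mu(B(x,r))$ for all $x\in F$ and all $r$ below a fixed radius.

Fix such an $F$, and let $F(r)$ be its closed $r$-neighborhood.

Suppose $k=0$. If two points of $F$ were at a small distance $r$, each of the balls of radius $r/3$ around them would have less than half the mass of the other. So $F$ is finite and we are done. Assume $k\ge1$.

For $\sigma=c\mathcal H^k|_L$, with $c\ge0$ and $L$ any $k$-plane, define
$$A(\nu;\sigma)=d(\nu,\sigma)+\Big(\int\frac{\operatorname{dist}(z,L)^2}{(1+|z|)^2}\,w\,d\nu\Big)^{1/2},\qquad A(x,r)=\inf_\sigma A(\mu_{x,r};\sigma).$$
Then $A(x,r)\le2$, and $A(x,r)\to0$ uniformly on $F$. Comparison of the weights gives
$$A(x',r')\le C_KA(x,r)\quad\text{if }|x-x'|\le Kr\text{ and }K^{-1}\le r'/r\le K.\tag{14}$$

For $0<\kappa<1/20$, with averages taken against $\mu$, put
$$D(x,r)^2=A(x,r)^2+\operatorname{avg}_{B(x,2r)}\mathbf 1_{F(\kappa r)}A(\cdot,\kappa r)^2,$$
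$$\mathcal E(x,r)^2=\operatorname{avg}_{B(x,2r)}\big(\mathbf 1_E\,e(\cdot,r)^2+\mathbf 1_{F(2r)\setminus F(\kappa r)}\big).$$

**Claim.** *For every $\epsilon>0$ there are $0<\kappa<\theta<1/20$ and $K$ such that*
$$A(x,\theta r)\le\epsilon D(x,r)+K\mathcal E(x,r)\qquad\text{for }x\in F,\ r<1/K.\tag{15}$$

Fix $\theta,\kappa$ and suppose that no $K$ works. Then there are $x_m\in F$ and radii $s_m\to0$ with
$$A(x_m,\theta s_m)>\epsilon D_m+m\mathcal E_m,$$
where $D_m=D(x_m,s_m)$ and $\mathcal E_m=\mathcal E(x_m,s_m)$. By (14), $0<D_m\to0$ and $\mathcal E_m=o(D_m)$. We shall prove, along a subsequence, that
$$\limsup A(x_m,\theta s_m)/D_m\le C\theta+C_\theta\kappa.\tag{16}$$
This is a contradiction if $\theta$, and then $\kappa$, were chosen small enough.

Nearly optimal flat measures for $\mu_{x_m,s_m}$ approach $\mathcal F_k$. Apply to $\mu_{x_m,s_m}$ a rotation, a translation of size $o(1)$, and a constant factor bounded above and below. We obtain measures $\nu_m$ with
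$$A(\nu_m;\sigma)\le CD_m,\qquad\sigma=\mathcal H^k|_L,\qquad L=\mathbb R^k\times\{0\}.$$
By (14), the translation does not affect (16).

Uniform flatness on $F$ forces every limit point of the rescaled sets $F$ to lie in $L$. So for large $m$, the points of $\mathbb B_1$ with $|z^\perp|\ge2\kappa$ lie outside the rescaled $F(\kappa s_m)$. Therefore
$$\nu_m(\mathbb B_1\cap\{|z^\perp|\ge2\kappa\})\le C\mathcal E_m^2=o(D_m^2).\tag{17}$$

**Step 1: linearization.** Let $\chi$ be a smooth cutoff, equal to $1$ for $|z^\perp|\le2$ and to $0$ for $|z^\perp|\ge3$. Along a subsequence,
$$\frac{z^\perp}{D_m}\nu_m\rightharpoonup g\,\sigma,\qquad\frac1{D_m}\int\psi(z')\chi(z^\perp)\,d(\nu_m-\sigma)\to\langle f,\psi\rangle$$
for all Schwartz functions $\psi$. Here $\int|g|^2(1+|z|)^{-2}w\,d\sigma\le C$, and $f$ is a tempered distribution with $|\langle f,\psi\rangle|\le C\sup(|\psi|+|\nabla\psi|)/w$.

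Expand $e^{-|y-z|^2/2}$ to first order in $z^\perp$, and multiply the expansion by $\chi$. The remainder is $O(|z^\perp|^2(1+|z|)^{-2}w)$, locally uniformly in $y$, so its integral is $O(D_m^2)$. Hence, locally uniformly,
$$\log\int e^{-|y-z|^2/2}d\nu_m=\text{const}-\tfrac12|y^\perp|^2+D_m\big(P_1f(y')+y^\perp\cdot P_1g(y')\big)+o(D_m).$$

The set $E$ fills half of $B(x_m,s_m)$, so it contains a point of that ball where $e(\cdot,s_m)=o(D_m)$. Thus $P_1f(y')+y^\perp\cdot P_1g(y')$ is a polynomial of degree at most $2$ on a ball, and by analyticity everywhere. The operator $P_1$ is injective on tempered distributions and bijective on polynomials of degree at most $1$ or $2$. So $g$ is affine and $f$ is a polynomial of degree at most $2$. Their coefficients are bounded by $C$.

**Step 2: from weak to strong convergence.** Put $h_m=z^\perp/D_m-g(z')$. For a $1$-Lipschitz $\phi$ supported in $\mathbb B_{1/4}$, put $\tilde\phi(z')=\phi(z',D_mg(z'))$. We show that for large $m$, uniformly in $\phi$,
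$$\int_{\mathbb B_{1/2}}|h_m|^2d\nu_m\le C\kappa^2,\qquad\Big|\int\phi\,d\nu_m-\int\tilde\phi\,(1+D_mf)\,d\sigma\Big|\le C\kappa D_m.\tag{18}$$

Take smooth $\psi_l\ge0$ on $L$ that sum to $1$ on $L\cap\mathbb B_{1/2}$, with $|\nabla\psi_l|\le C/\kappa$ and supports in $B(\xi_l,\kappa)$, $\xi_l\in L$. Choose them so that the balls $V_l=B(\xi_l,4\kappa)$ lie in $\mathbb B_1$ and have bounded overlap. Put $\zeta_l=\psi_l(z')\chi(z^\perp/\kappa)$.

Choose a flat measure $\sigma_l$ that is optimal within $D_m$ for $\nu_m$ at center $\xi_l$ and scale $\kappa$. Let $A_l$ be its value of $A$. For large $m$, the part of $V_l$ in the rescaled $F(\kappa s_m)$ has mass at least $c\kappa^k$. Averaging (14) over this part gives
$$\sum_l\kappa^kA_l^2\le CD_m^2.\tag{19}$$
In particular $\sigma_l\to\sigma$ as $m\to\infty$. Its plane is the graph of an affine map $D_m\ell_l$ that tends to zero. For Lipschitz $\varphi$ supported in $V_l$,
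$$\int_{V_l}|z^\perp-D_m\ell_l|^2d\nu_m\le C\kappa^{k+2}A_l^2,\qquad\Big|\int\varphi\,d(\nu_m-\sigma_l)\Big|\le C\kappa^{k+1}A_l\operatorname{Lip}\varphi.\tag{20}$$

The first bound shows that $\ell_l$ stays bounded as $m\to\infty$. Since $h_m\nu_m\rightharpoonup0$, we get $\int\zeta_lh_m\cdot(\ell_l-g)\,d\nu_m\to0$. Consequently
$$\int\zeta_l|h_m|^2d\nu_m\le\int\zeta_l|z^\perp/D_m-\ell_l|^2d\nu_m+o(1).$$
Summing over $l$ and using (17), (19) and (20) proves the first part of (18).

That part and (17) give $\int\phi\,d\nu_m=\sum_l\int\tilde\phi\,\zeta_l\,d\nu_m+O(\kappa D_m)$. Let $c_l$ be the average of $\tilde\phi$ against $\psi_l\sigma$. The function $(\tilde\phi-c_l)\zeta_l$ is $C$-Lipschitz. Its integral against $\sigma_l$ is zero for large $m$, since $\sigma_l$ projects to a multiple of $\sigma$. By (19) and (20), these functions contribute $O(\kappa D_m)$ in total.

For the remaining terms, (17) and the definition of $f$ give
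$$\int\zeta_l\,d\nu_m=\int\psi_l(1+D_mf)\,d\sigma+o(D_m).$$
Replacing $c_l$ by $\tilde\phi$ in $\sum_l\int c_l\psi_l(1+D_mf)\,d\sigma$ costs $O(\kappa D_m)$. This proves (18).

**Step 3: passing to scale $\theta$.** Let $\sigma_m'$ be the image of $(1+D_mf(0))\sigma$ under $z'\mapsto(z',D_mg(z'))$. It is flat, and $A(\nu_m;\sigma_m')\le CD_m$. We use it as a competitor at scale $\theta$. There the normalizing factor $\int w(z/\theta)\,d\nu_m$ is comparable to $\theta^k$.

In the squared height term, $\mathbb B_{1/2}$ contributes at most $C_\theta\kappa^2D_m^2$ by (18). Its complement contributes at most $C\theta^{n+3-k}D_m^2$, by comparison of the weights.

In the term $d$, split a test function $\phi(z/\theta)$ with a cutoff that equals $1$ on $\mathbb B_{1/8}$ and is supported in $\mathbb B_{1/4}$. The outer part and its gradient are at most $C\theta^{n+2}w$, so it contributes at most $C\theta^{n+2-k}D_m$. By (18), the inner part contributes at most
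$$C_\theta\kappa D_m+C\theta^{-k}D_m\int_{\mathbb B_{1/4}}w(z/\theta)\,|f-f(0)|\,d\sigma\le(C_\theta\kappa+C\theta)D_m .$$
This proves (16) and the Claim.

**Step 4: summing over scales.** Let $S(r)=\int_{F(r)}A(y,r)^2d\mu(y)\le4$. For $y\in F(\theta r)$, apply (15) at a point of $F$ within $\theta r$ of $y$, and use (14). Then square and integrate in $y$. A cover by balls of radius $r/2$ shows that $\int_{B(z,3r)}\mu(B(y,r))^{-1}d\mu(y)\le C$. By Fubini,
$$S(\theta r)\le C\epsilon^2\big(S(r)+S(\kappa r)\big)+CK^2\Big(\int_Ee(\cdot,r)^2d\mu+\mu\big(F(2r)\setminus F(\kappa r)\big)\Big).$$
The last bracket is summable over $r=r_i$, because each point lies in boundedly many of the shells.

By (14), $S(r')\le CS(r)$ for $\lambda r\le r'\le r$. Hence, for each fixed $a\in(0,1]$, the sum $\sum_{i\le I}S(ar_i)$ is comparable to $\int_{r_I}^{r_0}S(r)\,dr/r$. The multiplicative constants do not depend on $a$, and the additive constants do not depend on $I$. Choosing $\epsilon$ small and absorbing gives $\int_0^1S(r)\,dr/r<\infty$.

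So $\int_0^1A(x,r)^2dr/r<\infty$ for $\mu$-a.e. $x\in F$. At a $k$-flat point the doubling ratio tends to $2^k$, and $\alpha(x,r)\le CA(x,r)$ for small $r$. Theorem A.2 and the maximality of $R$ give $\mu(F\setminus R)=0$. ∎

### B.3 Proof of Theorem 4.3

In this section and the next, constants may depend on $p_0$. The boundary of $D_0$ has zero mass. At an interior point, the tangent plane gives $\beta_j^2\le Ct_j^2/t_{j+1}$.

**Part 1.** Suppose $\mathrm{II}(x)\ne0$. In the coordinates of Section B.1,
$$r^{-2}\big(\Phi(\xi_0+ru)-\Phi(\xi_0)-r\nabla\Phi(\xi_0)u\big)$$
converges uniformly on $|u|\le1/2$ to a nonzero quadratic form $Q$. By equivalence of norms on polynomials, there is $c_x>0$ such that every affine $\ell$ satisfies $|Q-\ell|\ge c_x$ on a subset of measure at least $c_x$. By (4), $\beta_j(x)^2\ge c_x'\min\{1,t_j^2/t_{j+1}\}$ for large $j$. Now apply Theorem 4.1.

**Part 2.** By Theorem 3.1, $\sum\eta_j(Y_j)^2<\infty$ almost surely. We show that (3) is within $C\eta_j(Y_j)$ of $q_j(\cdot|Y_j)$ for large $j$.

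Almost surely, for large $j$, the point $y=Y_j$ is close to $D_0$ and its nearest point $z_0$ is interior. For $z\in D_0$, the component of $z-z_0$ normal to $D_0$ at $z_0$ is $O(|z-z_0|^2)$. Thus $|y-z|^2-|y-z_0|^2$ lies between $\frac12|z-z_0|^2$ and $\frac32|z-z_0|^2$. As in the proof of the $O(1/t)$ estimate in [14], it follows that
$$\pi_{t,y}\le Ct^{-k/2}e^{-|z-z_0|^2/4t}\,\mathcal H^k|_{D_0}.\tag{21}$$

Center $q_j(\cdot|y)$ at $\lambda_jy+(1-\lambda_j)z_0$. Divide the tangential coordinates by $r_j$ and the normal coordinates by $r_{j+1}$. By (1), (21) and $t_j\le r_{j+1}$, which holds for large $j$, the resulting laws have bounded densities and bounded fourth moments.

By Lemma A.3(b), a Gaussian at small distance $H$ from such a law has bounded, nondegenerate parameters. By Lemma A.3(a), its first two moments are within $CH$ of those of the law. It is therefore within Hellinger distance $CH$ of the moment-matched Gaussian. This gives the required bound, and Proposition 2.1 shows that (3) converges.

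The covariance in (3) is at least $(1-\lambda)t_{j+1}I$. So errors $\Delta_1$ in the score and $\Delta_2$ in the Hessian change the kernel by a squared Hellinger distance of at most
$$C\frac{t_j^2}{t_{j+1}}|\Delta_1|^2+C\Big(\frac{t_j^2}{t_{j+1}}\Big)^2\|\Delta_2\|^2 .$$
The expectations of these terms are summable, and Proposition 2.1 applies again. ∎

### B.4 Proof of Theorem 4.4

**Upper bound.** The schedule $t_j=2^{-j}e^{-2^j}$ has $t_j^2/t_{j+1}=2^{1-j}$. By Theorem 4.3, the sampler (3) has $\mathrm{Err}_J\le\epsilon/2$ for some $J$.

On the fixed interval $[t_J,1]$, the joint KL error of the exponential integrator tends to zero with the mesh, by the chain rule and the discretization estimate in [7]. The kernel (3) minimizes $\mathrm{KL}(q_j\|\cdot)$ among Gaussians, so it does at least as well. By Pinsker's inequality, finitely many steps cover this interval with joint TV error at most $\epsilon/2$. The two errors add. Finally, $t_j\le\delta$ once $2^j\ge\log(1/\delta)$.

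**Lower bound.** Suppose $q_m\to q$ weakly, where $q$ has a density on a $k$-dimensional $C^2$ manifold. Then for any Gaussians $G_m$,
$$\liminf\mathrm{TV}(q_m,G_m)\ge q\{\mathrm{II}\ne0\}.\tag{22}$$
Indeed, a weak limit of the common parts $q_m\wedge G_m$ is bounded by $q$ and by a vague limit of $G_m$. The latter is zero or a Gaussian measure on a plane $V$. If the common part is nonzero, then $\dim V=k$. In that case $\mathrm{II}=0$ at almost every point of the manifold that lies in $V$. This proves (22).

Now take steps from $t_m\le1$ to $t_m'$ with $t_m'/t_m^2\to0$. Let $q_m$ be the exact kernel at $y_m=X_0+\sqrt{t_m}Z$. We claim that
$$\liminf\ \mathbb E\inf_G\mathrm{TV}(q_m,G)\ge c_*.\tag{23}$$
We may assume that $t_m\to t_*$. If $t_*>0$, then $q_m$ tends to the posterior $\pi_{t_*,y}$ at $y=\lim y_m$. The expected posterior mass of $\{\mathrm{II}\ne0\}$ is $c_*$, so (22) and Fatou's lemma give (23).

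If $t_*=0$, center $q_m$ as in Section B.3. Divide the tangential coordinates by $\sqrt{t_m}$ and the normal coordinates by $t_m$. The noise term in (1) then vanishes in the limit. By (21), the laws are tight, and every limit has a density on the paraboloid $\{(u,\frac12\mathrm{II}_{X_0}(u,u))\}$. When $\mathrm{II}(X_0)\ne0$, the second fundamental form of this paraboloid vanishes nowhere. Again (22) and Fatou's lemma give (23).

A sampler with joint error at most $\epsilon$ satisfies $\mathbb E\,\mathrm{TV}(q_j(\cdot|Y_j),G_j(\cdot|Y_j))\le2\epsilon<c_*$ at every step. By (23), there is $a\in(0,1)$, depending only on $p_0$ and $\epsilon$, such that $t_{j+1}\ge at_j^2$ at every step. So $\log(1/(at_j))$ at most doubles per step, and
$$\log(1/\delta)\le2^N\log(1/a).$$
This is the claimed lower bound. ∎
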